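\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\textbf{\alph*}),font=\normalfont,leftmargin=0.8cm}
\newcommand\R{\mathbb{R}}
\newcommand\ov[1]{\overline{#1}}
\newcommand\ee{\mathbf{e}}
\newcommand\T{\mathcal{T}}
\newcommand\K{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Quasar-Convex Optimization: Cluster Sets and Convergence Thresholds for High-Order Proximal-Point Iterates}
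\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which sets can be cluster sets of the high-order proximal-point algorithm (HiPPA) on a quasar-convex function, and how much growth forces the iterates to converge. The cluster sets are exactly the nonempty compact connected subsets of spheres about the reference minimizer. Each is realized by a $C^\infty$ star-convex function. The growth threshold depends on the dimension. In the plane, a growth modulus $\omega$ forces convergence if and only if $\int_0^1\sqrt{t^{-1}\log_+(1/\omega(t))}\,dt<\infty$, for every order $p>1$. In dimension three and higher, growth $\mu t^q$ forces convergence if and only if $q<p$, or $q=p$ and $p\beta\mu>1$, where $\beta$ is the proximal parameter. We also find the worst-case length of $N$ steps on $\kappa$-quasar-convex functions: it is asymptotic to $\sqrt{p(p-1)\log N/(2\kappa)}$ times the initial distance.
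\end{abstract}

\section{Introduction}
We are concerned with the long-run behavior of proximal iterates for the problem
\[
\min_{x\in\R^n}\ h(x)
\]
in the following setting.

\begin{assumption}[\textbf{Standing assumptions}]\label{ass}
The function $h:\R^n\to\R\cup\{+\infty\}$ has two properties:
\begin{enumerate}
\item it is proper and lower semicontinuous (lsc), with convex domain, minimal value $h^*$, and solution set $X^*\ne\emptyset$;
\item it is $\kappa$-quasar-convex with respect to at least one point $\ov x\in X^*$ (Definition~\ref{def:quasar}).
\end{enumerate}
\end{assumption}

Quasar-convexity extends star-convexity \cite{NP} and supports fast methods for a number of nonconvex learning problems \cite{HMR,HSS}. Ahookhosh, de Brito, Kabgani, Lara and Yuan \cite{ABKLY} analyzed on this class the iteration
\begin{equation}\label{hippa}\tag{HiPPA}
x^{k+1}\in\Prox^p_{\beta_kh}(x^k):=\argmin_{y\in\R^n}\Big(h(y)+\frac1{p\beta_k}\|y-x^k\|^p\Big),\qquad p>1,\quad 0<\beta'\le\beta_k\le\beta''.
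\end{equation}
The case $p=2$ appears in \cite{BLL}, and inexact versions appear in \cite{KLA}. The values tend to $h^*$, and every cluster point is optimal. Convergence of the iterates is proved in \cite[Theorem~46]{ABKLY} when $h$ is quasar-convex with respect to \emph{every} minimizer, which covers the strongly quasar-convex case. Remark~47 of that paper says that this hypothesis cannot be weakened. It points to functions that violate the hypothesis, but gives no divergent sequence.

The closest negative result is due to Brito, Lara and Yuan \cite[Section~4.4]{BLY}: proximal iterates can diverge for an operator that is star-monotone at only one zero. Their operator is a rotation field with $\langle T(x),x\rangle=0$, so it is not a gradient and does not decide the matter for minimization. Bauschke, Dao and Moursi \cite{BDM} give constraints on the cluster sets of abstract Fej\'er monotone sequences. Smooth functions with spiraling gradient curves are classical \cite{PdM,AMA}, but no generalized convexity is imposed on them. On the positive side, bounded proximal sequences with $p=2$ have finite length under convexity \cite{DDDL} or a \L ojasiewicz inequality \cite{AB}. See \cite{GBR} for path lengths of gradient methods.

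This leads to the question studied here: \emph{which sets are cluster sets of HiPPA under Assumption~\ref{ass}, and what is the least growth of $h$ away from $X^*$ that reduces them to a point?}

\subsection{Contribution}
\begin{description}
\item[(i)] (\textbf{Length}) The first $N$ steps of any HiPPA sequence have total length $o(\sqrt{\log N})$, and no smaller order is valid. For $n\ge2$ we determine the worst case at horizon $N$, including its leading constant (Theorem~\ref{th:length}).
\item[(ii)] (\textbf{Cluster sets}) We classify the cluster sets (Corollary~\ref{cor:class}). For every nonempty compact connected subset of the unit sphere, one explicit $C^\infty$ star-convex function realizes it for all $p$ and all admissible $\beta_k$, from an open set of starting points (Theorem~\ref{th:smooth}).
\item[(iii)] (\textbf{Growth thresholds}) In $\R^2$ we give a necessary and sufficient integral test that applies to every nondecreasing modulus (Theorem~\ref{th:plane}). Growth as weak as $\exp(-t^{-0.99})$ passes it. For $n\ge3$ the threshold is the regularizer $t^p/(p\beta)$ itself (Theorem~\ref{th:space}). In these dimensions, even star-convexity, a Lipschitz gradient and quadratic growth together do not ensure convergence of the classical proximal or gradient iterates (Proposition~\ref{prop:c11}).
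\end{description}

\subsection{Organization}
Section~\ref{sec:pre} fixes notation and recalls what we use from \cite{ABKLY}. Section~\ref{sec:traj} treats length and cluster sets, Section~\ref{sec:growth} treats growth, and Section~\ref{sec:con} concludes. Two planar constructions are verified in the appendices.

\section{Preliminaries and notation}\label{sec:pre}
The norm is Euclidean, $\mathbb S^{n-1}$ is the unit sphere, and $\ee(\alpha):=(\cos\alpha,\sin\alpha)$. We write $t_+:=\max\{t,0\}$ and $\log_+t:=(\log t)_+$. A \emph{continuum} is a nonempty compact connected set.

\begin{definition}[\textbf{Quasar-convexity and centers}]\label{def:quasar}
Let $\kappa\in(0,1]$. We call $h$ \emph{$\kappa$-quasar-convex with respect to} $\ov x\in X^*$ if
\[
h(\lambda\ov x+(1-\lambda)x)\le\kappa\lambda h^*+(1-\kappa\lambda)h(x)\qquad\forall x\in\operatorname{dom}h,\ \lambda\in[0,1],
\]
and \emph{star-convex} if $\kappa=1$. The points $\ov x$ for which this holds with some $\kappa$ are the \emph{centers} of $h$. They form the set $Z(h)$.
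\end{definition}

If $z\in X^*$ and $\ov x\in Z(h)$, then $[\ov x,z]\subseteq X^*$. Our examples have center $0$ and are checked by the following known criterion (see \cite[Theorem~11]{MSHS}): if $h\ge0$ and
\begin{equation}\label{ray}
h(tx)\le t^\kappa h(x)\qquad\forall x\in\R^n,\ t\in[0,1],
\end{equation}
then $h$ is $\kappa$-quasar-convex with respect to $0$. This holds because $(1-\lambda)^\kappa\le1-\kappa\lambda$. It applies to $h(x)=\|x\|^\kappa W(x)$ whenever $W\ge0$ is nondecreasing along rays.

A \emph{HiPPA sequence} is any infinite sequence satisfying \eqref{hippa}. It is constant once it reaches $X^*$. We denote its set of cluster points by $\Omega$, and put
\[
f_k:=h(x^k)-h^*,\quad r_k:=\|x^k-\ov x\|,\quad \rho_k:=\|x^{k+1}-x^k\|,\quad L_N:=\sum_{k<N}\rho_k,\quad \varphi_k(t):=\frac{t^p}{p\beta_k}.
\]
Variables on which $h$ does not depend stay fixed along the sequence. Replacing $h$ by $r^ph(\cdot/r)$ dilates its HiPPA sequences by $r$.

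\begin{fact}[\textbf{Descent and Fej\'er monotonicity}]\label{fact}
{\rm\cite[Theorems~44 and~46, and the proof of the latter]{ABKLY}} Under Assumption~\ref{ass}, the proximal sets are nonempty, and every HiPPA sequence satisfies
\begin{align}
f_{k+1}+\varphi_k(\rho_k)&\le f_k,\label{descent}\\
\rho_k^2+2\kappa\beta_kf_{k+1}\rho_k^{2-p}&\le r_k^2-r_{k+1}^2\qquad\text{if }\rho_k>0.\label{fejer}
\end{align}
Moreover, $\rho_k\to0$, $f_k\to0$, $r_k$ decreases to a limit $r_\infty$, and $\Omega\subseteq X^*$.
\end{fact}

In particular, $\dist(x^k,X^*)\to0$. We also need the observation that a step cannot go far beyond a point of small value.

\begin{lemma}[\textbf{No overshoot}]\label{lem:over}
For every $z\in\R^n$ we have $\varphi_k\big((\rho_k-\|x^k-z\|)_+\big)\le h(z)-h^*$. In particular, $\rho_k\le\dist(x^k,X^*)$.
\end{lemma}
\begin{proof}
Comparing $x^{k+1}$ with $z$ gives $\varphi_k(\rho_k)-\varphi_k(\|x^k-z\|)\le h(z)-h^*$, and $\varphi_k$ is superadditive.
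\end{proof}

\section{Trajectories of HiPPA: Length and cluster sets}\label{sec:traj}
\subsection{Length of the trajectory}
We begin with an inequality that bounds a step by the geometric mean of two telescoping quantities. It plays the role of the \L ojasiewicz length estimate in \cite{AMA,AB}.

\begin{lemma}[\textbf{Length inequality}]\label{lem:length}
If $1\le i\le j$ and $f_j>0$, then
\[
\sum_{k=i}^{j-1}\rho_k\le\sqrt{\frac p{2\kappa}\,(r_i^2-r_j^2)\log\frac{f_i}{f_j}}.
\]
\end{lemma}
\begin{proof}
Let $i\le k<j$ with $\rho_k>0$. Put $u:=\log(f_k/f_{k+1})>0$ and $c:=2\kappa/p<2$. By \eqref{descent}, $\rho_k^p\le p\beta_kf_{k+1}(e^u-1)$. Hence \eqref{fejer} gives
\[
r_k^2-r_{k+1}^2\ge\rho_k^2\Big(1+\frac c{e^u-1}\Big)\ge c\rho_k^2\Big(\frac12+\frac1{e^u-1}\Big)=\frac{c\rho_k^2}2\coth\frac u2\ge\frac{c\rho_k^2}u.
\]
Solve for $\rho_k$, sum over $k$, and apply the Cauchy--Schwarz inequality.
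\end{proof}

\begin{theorem}[\textbf{Sharp growth of the length}]\label{th:length}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item\label{len:a} For all $N\ge1$, \ $L_N\le3r_0+\sqrt{\frac p{2\kappa}(r_0^2-r_\infty^2)\log\big(N^{p-1}\beta''/\beta'\big)}$.
\item\label{len:b} Every HiPPA sequence satisfies $L_N=o(\sqrt{\log N})$.
\item\label{len:c} Let $n\ge2$, $\beta_k\equiv\beta$ and $D>0$. Let $\Lambda_N$ be the supremum of $L_N$ over all $\kappa$-quasar-convex $h$ and all HiPPA sequences with $r_0\le D$. Then
\[
\lim_{N\to\infty}\frac{\Lambda_N}{\sqrt{\log N}}=D\sqrt{\frac{p(p-1)}{2\kappa}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{len:a}: Assume $r_0>0$ and put $\varepsilon:=r_0^pN^{1-p}/(p\beta'')$. Let $j$ be the largest index in $\{1,\dots,N\}$ with $f_j>\varepsilon$, or $j=0$ if there is none. Comparison with $\ov x$ gives $f_1\le r_0^p/(p\beta')$. So Lemma~\ref{lem:length} bounds the total length of the steps $1\le k<j$ by the square-root term. Each of $\rho_0$ and $\rho_j$ is at most $r_0$. By \eqref{descent} and H\"older's inequality, the steps $j<k<N$ have total length at most $N^{1-1/p}(p\beta''\varepsilon)^{1/p}=r_0$.

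\ref{len:b}: Assertion~\ref{len:a}, applied to the sequence started at $x^i$, gives $\limsup_NL_N^2/\log N\le p(p-1)(r_i^2-r_\infty^2)/(2\kappa)$. Let $i\to\infty$.

\ref{len:c}: The upper bound follows from~\ref{len:a}. The lower bound is proved in Appendix~\ref{app:a}.
\end{proof}

\subsection{Classification of the cluster sets}
The necessary conditions follow the argument of \cite[Theorem~2.8]{BDM}. We use Ostrowski's theorem: a bounded sequence in $\R^n$ whose steps tend to zero has a continuum as its cluster set \cite[Corollary~2.7]{BDM}.

\begin{proposition}[\textbf{Necessary conditions}]\label{prop:nec}
The set $\Omega$ is a continuum on which $\|\cdot-c\|$ is constant for every $c\in\aff Z(h)$. If $\dim\aff Z(h)\ge n-1$, then every HiPPA sequence converges.
\end{proposition}
\begin{proof}
Ostrowski's theorem applies by Fact~\ref{fact}. For $y,y'\in\Omega$, the affine function $c\mapsto\|y-c\|^2-\|y'-c\|^2$ vanishes on $Z(h)$ by Fact~\ref{fact}, hence on $\aff Z(h)$. In particular, $y-y'$ is orthogonal to $\aff Z(h)$. If the dimension is at least $n-1$, then $\Omega$ lies on a line and on a sphere. Being connected, it is a point.
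\end{proof}

We now show that there is no further restriction. The powers $\mu g^q$ in the statement are needed in Section~\ref{sec:space}.

\begin{theorem}[\textbf{Every spherical continuum occurs}]\label{th:smooth}
Let $n\ge2$ and let $\Omega\subseteq\mathbb S^{n-1}$ be a continuum. There is a $C^\infty$ function $g:\R^n\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item\label{sm:a} It is star-convex with respect to $0$, vanishes exactly on the closed unit ball, and is a multiple of $\|x\|$ outside a larger ball. In particular, $g$ and $\nabla g$ are Lipschitz.
\item\label{sm:b} Let $p>1$, $\beta''>0$, $\mu>0$ and $q\ge1$. Every neighborhood of $\mathbb S^{n-1}$ contains a nonempty open set $\T$, on which $g>0$ and $\nabla g\ne0$, such that every HiPPA sequence for $\mu g^q$ that starts in $\T$ stays in $\T$ and has cluster set $\Omega$.
\end{enumerate}
\end{theorem}
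\begin{proof}
\emph{Step 1: a curve accumulating on $\Omega$.} Fix a base point in $\Omega$. Since $\Omega$ is compact and connected, for each $j\ge1$ it contains a finite $1/j$-dense sequence with steps at most $1/j$ that begins and ends at the base point. Concatenate these sequences into $a_0,a_1,\dots$. Take a smooth $\eta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. For $t\in[0,1]$, let $\vartheta(i+t)$ be the normalization of $(1-\eta(t))a_i+\eta(t)a_{i+1}$. Then $\vartheta:[0,\infty)\to\mathbb S^{n-1}$ is smooth, each of its derivatives is bounded, and its set of limit points at infinity is $\Omega$. Put
\[
\theta(s):=\vartheta(\log(1/s)),\qquad m(s):=\exp\big(-1/(3s^3)\big),\qquad 0<s\le1.
\]
Then $\theta^{(j)}=O(s^{-j})$, $m'=ms^{-4}$ and $m''=m(1-4s^3)s^{-8}$.

\emph{Step 2: the function.} For $1<\|x\|\le e$ write
\[
s:=\log\|x\|,\qquad v:=x/\|x\|,\qquad w:=v-\theta(s),\qquad z:=s^{-4}w.
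\]
All estimates below are for $s\downarrow0$ and are uniform in $v$. Define
\[
G(x):=\int_0^sm(\sigma)\big(1+\|\theta'(\sigma)\|^2\big)\,d\sigma+m(s)\langle\theta'(s),w\rangle+\frac{m'(s)}2\|w\|^2 .
\]
Let $P_v$ be the projection onto $v^\perp$ and $\nabla_v$ the gradient on the sphere, so that $\nabla G=\|x\|^{-1}(\partial_sG\,v+\nabla_vG)$. Since $\partial_sw=-\theta'$, the terms $m\|\theta'\|^2$ and $m'\langle\theta',w\rangle$ cancel in $\partial_sG$, and
\begin{equation}\label{dG}
\partial_sG=m\Big(1+s^4\langle\theta'',z\rangle+\frac{1-4s^3}2\|z\|^2\Big),\qquad \nabla_vG=mP_v(\theta'+z).
\end{equation}
The integrand in $G$ is $O(\sigma^2m'(\sigma))$, so the integral is $O(s^2m)$. Therefore
\[
\partial_sG=(1+O(s^2))\,m\,(1+\|z\|^2/2),\qquad |G|=O(s^2)\,m\,(1+\|z\|^2/2).
\]
Thus $\partial_s(e^{-s}G)>0$ on some interval $(0,s_0]$. Each derivative of $G$ in $x$, including $G$ itself, is $O(ms^{-M})$ for some $M$. Hence $G$, extended by zero to the unit ball, is $C^\infty$. It also follows that $G/\|x\|$ is positive and increasing along rays for $0<s\le s_0$.

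Choose $0<t_0<\min_{s=s_0}G/\|x\|$. Take a smooth nondecreasing $\chi$ with $\chi(t)=t$ near $0$ and $\chi$ constant on $[t_0,\infty)$. Set $g:=0$ on the unit ball, $g:=\|x\|\chi(G/\|x\|)$ for $0<s\le s_0$, and $g:=\chi(t_0)\|x\|$ for $s>s_0$. By \eqref{ray}, $g$ satisfies~\ref{sm:a}. Moreover, $g=G$ for small $s$.

\emph{Step 3: a tube.} Let $V(x):=s^{-12}\|w\|^2$ and $\T:=\{x:0<s<s_1,\ V(x)<1\}$, where $s_1$ is small. We have $\nabla V=O(s^{-13})$, $\nabla^2V=O(s^{-14})$, and
\[
\|x\|^2\langle\nabla V,\nabla G\rangle=s^{-12}\Big(2\langle w,\nabla_vG-\theta'\partial_sG\rangle-12s^{-1}\|w\|^2\partial_sG\Big).
\]
Suppose $V\le2$. Then $\|z\|^2=s^4V$, $\langle\theta',v\rangle=\langle\theta',w\rangle=O(s^5)$, and $\langle z,v\rangle=s^{-4}\|w\|^2/2=O(s^8)$. By \eqref{dG},
\begin{equation}\label{intube}
\partial_sG=m(1+O(s^4)),\qquad \nabla_vG-\theta'\partial_sG=m(z+O(s^3)),\qquad \|\nabla G\|=O(m/s).
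\end{equation}
Hence $\|x\|^2\langle\nabla V,\nabla G\rangle=ms^{-4}(2V+O(s))$. For small $s$ this gives
\begin{equation}\label{inward}
\langle\nabla V,\nabla G\rangle\ge\|\nabla G\|>0\qquad\text{whenever }\tfrac12\le V\le2 .
\end{equation}

\emph{Step 4: invariance of the tube.} Let $x\in\T$ with $s=\log\|x\|$, and let $y$ be a proximal point of $\mu g^q$ at $x$. The function $\mu g^q$ satisfies \eqref{ray}, so $\|y\|\le\|x\|$ by Fact~\ref{fact}. Since $G(x)=O(m)$, for small $s_1$ we have
\[
\|x-y\|\le(p\beta''\mu G(x)^q)^{1/p}\le s^{15}.
\]
Thus $\log\|\cdot\|=s+O(s^{15})$ on $[x,y]$, and $V(y)=V(x)+O(s^2)\le2$. Suppose $V(y)\ge1$. The optimality condition at $y$ says that $x-y$ is a positive multiple of $\nabla G(y)$. Taylor's formula at $y$ and \eqref{inward} then give
\[
V(x)\ge V(y)+\|x-y\|-O(s^{-14})\|x-y\|^2>V(y)\ge1,
\]
which is false. So $y\in\T$.

A sequence started in $\T$ therefore has the form $x^k=e^{s_k}(\theta(s_k)+O(s_k^6))$ with $s_k=\log\|x^k\|$. Its cluster points are minimizers, so $s_k\downarrow0$. Since $s_{k+1}=s_k+O(s_k^{15})$, the numbers $\log(1/s_k)$ increase to infinity with increments tending to zero. As $\vartheta$ is Lipschitz, the cluster set is $\Omega$.
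\end{proof}

\begin{corollary}[\textbf{Classification}]\label{cor:class}
Let $A\subseteq\R^n$ be a nonempty affine subspace. A set $\Omega$ is the cluster set of a HiPPA sequence for some $h$ with $A\subseteq\aff Z(h)$ if and only if it is a continuum on which $\|\cdot-c\|$ is constant for every $c\in A$. In that case $h$ can be chosen $C^\infty$ and star-convex with respect to every point of $A$. In particular, the bound $n-1$ in Proposition~\ref{prop:nec} cannot be lowered.
\end{corollary}
\begin{proof}
Necessity is Proposition~\ref{prop:nec}. If $\Omega$ is a point, take $h=0$. Otherwise $\Omega$ lies on a sphere of radius $r>0$ about some $a\in A$, inside $a+Y$, where $Y:=(A-A)^\perp$ has dimension at least two. Apply Theorem~\ref{th:smooth} in $Y$ to $(\Omega-a)/r$, and set $h(x):=r^pg(P_Y(x-a)/r)$, with $P_Y$ the projection onto $Y$.
\end{proof}

\begin{remark}[\textbf{Gradient descent}]\label{rem:gd}
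Theorem~\ref{th:smooth}~\ref{sm:b} also holds for gradient descent on $\mu g^q$ with any constant stepsize $\tau>0$. Here $y=x-\tau'\nabla G(x)$ with $\tau':=\tau\mu qG(x)^{q-1}$. For small $s_1$, \eqref{intube} gives $\|x-y\|\le s^{15}$ and $\|y\|^2\le\|x\|^2-\tau'm(s)$. If $V(y)\ge1$, then $V(x)\ge\frac12$, and Taylor's formula at $x$ with \eqref{inward} gives the contradiction $V(y)<V(x)$. So the iterates stay in $\T$. The decrease of the norm forces $s_k\downarrow0$, and we conclude as before.
\end{remark}

\section{Growth conditions and convergence of the iterates}\label{sec:growth}
The function of Theorem~\ref{th:smooth} is very flat near its solution set. In this section we determine how much flatness divergence requires. The order $p$ and the parameters $\beta_k$ are fixed.

\begin{definition}[\textbf{Growth modulus}]
Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. We say that $h$ \emph{has growth $\omega$} if, for some $t_0>0$,
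\[
h(x)-h^*\ge\omega(\dist(x,X^*))\qquad\text{whenever }0<\dist(x,X^*)\le t_0 .
\]
We say that $\omega$ \emph{forces convergence in $\R^n$} if every HiPPA sequence converges whenever $h$ satisfies Assumption~\ref{ass} and has growth $\omega$.
\end{definition}

For $n=1$, Proposition~\ref{prop:nec} shows that no growth is needed.

\subsection{The plane}
Our planar counterexamples come from the next lemma, proved in Appendix~\ref{app:b}. It makes the iterates follow a curve built from spiral ramps and radial segments.

\begin{lemma}[\textbf{Spiral ramps}]\label{lem:ramp}
Let $\delta_i,u_i>0$, $i\ge1$, satisfy
\begin{equation}\label{scales}
\delta_{i+1}\le\delta_i/4,\qquad u_{i+1}\ge2u_i,\qquad u_i\ge\delta_i^{-1/2},
\end{equation}
with $\delta_1$ below a threshold that depends only on $p$ and $\beta''$. Let $\Theta:(0,4\delta_1]\to[0,\infty)$ be the continuous function that vanishes at $4\delta_1$, has slope $-\frac12\sqrt{u_i/\delta_i}$ on each $[2\delta_i,3\delta_i]$, and is locally constant elsewhere. Put $\Gamma(\sigma):=e^\sigma\ee(\Theta(\sigma))$. There is an lsc function $h:\R^2\to[0,\infty)$, star-convex with respect to $0$ and vanishing exactly on the closed unit disk, such that:
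\begin{enumerate}
\item\label{ramp:a} $h(x)\ge e^{-2u_i}$ whenever $\log\|x\|>4\delta_{i+1}$;
\item\label{ramp:b} every HiPPA sequence started at $\Gamma(4\delta_1)$ has the form $x^k=\Gamma(\sigma_k)$, where $\sigma_k\downarrow0$ and the increments $\Theta(\sigma_{k+1})-\Theta(\sigma_k)$ lie in $[0,\frac12]$ and tend to zero.
\end{enumerate}
\end{lemma}

\begin{theorem}[\textbf{Integral test: $n=2$}]\label{th:plane}
A modulus $\omega$ forces convergence in $\R^2$ if and only if
\begin{equation}\label{test}
\int_0^1\sqrt{\frac1t\log_+\frac1{\omega(t)}}\;dt<\infty .
\end{equation}
\end{theorem}
\begin{proof}
Put $U_j:=\log_+(1/\omega(4^{-j}))$. This sequence is nondecreasing, and \eqref{test} is equivalent to $\sum_j2^{-j}\sqrt{U_j}<\infty$.

\emph{Sufficiency.} Let $\ov x=0$, and suppose that a HiPPA sequence does not converge. Then $r_\infty>0$ and $f_k>0$ for all $k$. Also $t_k:=r_k-r_\infty>0$, since otherwise \eqref{fejer} makes the sequence eventually constant. Write $x^k=r_k\ee(\alpha_k)$ with $\alpha_{k+1}-\alpha_k\to0$. The sequence $\alpha_k$ has no finite limit. Hence there is a compact interval $J$, of length in $(0,\pi)$, such that the polygonal path crosses the whole sector $S:=\{t\ee(\alpha):t>0,\ \alpha\in J\}$ infinitely often. Indeed, any $J$ works if $\alpha_k\to\pm\infty$. Otherwise we take $J$ strictly between $\liminf\alpha_k$ and $\limsup\alpha_k$.

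We claim that $S$ contains no minimizer $z$ with $\|z\|>r_\infty$. If it did, some segment $[x^k,x^{k+1}]$ with $r_k<\|z\|$ would meet $[0,z]\subseteq X^*$. The meeting point is not $x^{k+1}$, because $f_{k+1}>0$. So $\dist(x^k,X^*)<\rho_k$, contrary to Lemma~\ref{lem:over}.

Let $\K$ be the set of $k$ for which $\alpha_k$ lies, modulo $2\pi$, in the middle third of $J$. There are infinitely many crossings and the steps tend to zero, so
\begin{equation}\label{infinite}
\sum_{k\in\K}\rho_k=\infty .
\end{equation}
For $k\in\K$, the distance from $x^k$ to $\R^2\setminus S$ is bounded away from zero. By the claim, all large $k\in\K$ satisfy $\dist(x^k,X^*)\ge t_k$, and hence $f_k\ge\omega(t_k)$.

Consider the finite sets $\K_j:=\{k\in\K:4^{-j-1}<t_k\le4^{-j}\}$. Let $j$ be large with $\K_j\ne\emptyset$, and let $i$ and $l$ be the first and last elements of $\K_j$. Then $f_i\le1$, $f_l\ge\omega(4^{-j-1})$, and $r_i^2-r_\infty^2\le2r_04^{-j}$. Apply Lemma~\ref{lem:length} between $i$ and $l$, and \eqref{fejer} to the step $l$. This gives
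\[
\sum_{k\in\K_j}\rho_k\le\sum_{k=i}^{l-1}\rho_k+\rho_l\le C2^{-j}\big(\sqrt{U_{j+1}}+1\big),
\]
with $C$ independent of $j$. The right side is summable, which contradicts \eqref{infinite}.

\emph{Necessity.} Suppose $\sum_j2^{-j}\sqrt{U_j}=\infty$, so that $U_j\to\infty$. Choose $j_1$ with $U_{j_1}>0$, and let $j_{i+1}$ be the least $j$ with $U_j\ge2U_{j_i}$. The terms with $j_i\le j<j_{i+1}$ sum to at most $2\sqrt2\,2^{-j_i}\sqrt{U_{j_i}}$. Hence
\[
\delta_i:=4^{-j_i}/8,\qquad u_i:=U_{j_i}/2
\]
satisfy $\sum_i\sqrt{\delta_iu_i}=\infty$ and the first two conditions in \eqref{scales}. Delete the indices with $u_i<\delta_i^{-1/2}$, whose terms are bounded by the summable numbers $\delta_i^{1/4}$. Delete finitely many more so that the first $\delta_i$ is small, and renumber. Now Lemma~\ref{lem:ramp} applies.

If $4\delta_{i+1}<\log\|x\|\le4\delta_i$, then $\dist(x,X^*)\le8\delta_i$ and $h(x)\ge e^{-2u_i}=\omega(8\delta_i)$. So $h$ has growth $\omega$. The $i$th ramp turns by the angle $\frac12\sqrt{\delta_iu_i}$. Therefore $\Theta(\sigma_k)\to\infty$ with increments tending to zero, and the cluster set is the whole unit circle.
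\end{proof}

For example, every modulus $\mu t^q$ forces convergence in the plane. The modulus $\exp(-t^{-a})$, $a>0$, does so exactly when $a<1$. A modulus equal to $\exp\big(-1/(t\log^b(1/t))\big)$ near zero does so exactly when $b>2$.

\begin{remark}[\textbf{Optimality of Theorem~\ref{th:length}~\ref{len:b}}]
For any positive $\varepsilon_N\to0$, there is a single HiPPA sequence with $\limsup_NL_N/(\varepsilon_N\sqrt{\log N})=\infty$. In Lemma~\ref{lem:ramp}, fix the $\delta_i$ and take $u_i$ so large that $N_i:=\lceil e^{3pu_i/(p-1)}\rceil$ satisfies $\varepsilon_{N_i}\le\delta_i$. By \eqref{fejer}, $\beta'f_{k+1}\le r_0\rho_k^{p-1}$. By \eqref{descent}, $\min_{k<N}\rho_k^p=O(1/N)$. Thus $f_{N_i}=O(e^{-3u_i})$, and so $\sigma_{N_i}\le4\delta_{i+1}$ for large $i$. The $i$th ramp has then been traversed, and $L_{N_i}\ge\sqrt{\delta_iu_i}/\pi\ge c\sqrt{\delta_i\log N_i}$ with $c>0$ independent of $i$.
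\end{remark}

\subsection{Dimension three and higher}\label{sec:space}
In the plane, a minimizer outside the limit circle blocks the trajectory. With a third dimension, minimizers can lie beside the trajectory without blocking it. This raises the threshold to the regularizer.

\begin{theorem}[\textbf{Threshold: $n\ge3$}]\label{th:space}
Let $n\ge3$.
\begin{enumerate}
\item\label{sp:a} If $\liminf_{t\downarrow0}\omega(t)/t^p>1/(p\beta')$, then $\omega$ forces convergence in $\R^n$, and the sequences have finite length.
\item\label{sp:b} There is a locally Lipschitz star-convex $h$ with $h-h^*\ge\dist(\cdot,X^*)^p/(p\beta'')$ on $\R^n$, and a starting point from which every HiPPA sequence has a circle as its cluster set.
\item\label{sp:c} Let $\beta_k\equiv\beta$ and $\mu,q>0$. Then $\mu t^q$ forces convergence in $\R^n$ if and only if $q<p$, or $q=p$ and $p\beta\mu>1$.
\end{enumerate}
\end{theorem}
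\begin{proof}
\ref{sp:a}: This is the standard error-bound argument, valid for every $n$. Let $d_k:=\dist(x^k,X^*)\to0$. Comparison with a nearest minimizer gives, for some $\lambda>1$ and all large $k$,
\[
\lambda d_{k+1}^p/(p\beta')\le f_{k+1}\le d_k^p/(p\beta').
\]
So $d_k$ decays geometrically, and $\rho_k\le d_k$ by Lemma~\ref{lem:over}.

\ref{sp:b}: Let $g:\R^2\to\R$ be given by Theorem~\ref{th:smooth} for $\Omega=\mathbb S^1$. The derivatives $\nabla g$ and $\nabla^2(g^2)$ are bounded. Hence, for small $\varepsilon>0$, the function $d:=\varepsilon g$ satisfies $\|\nabla d\|\le1$ and $\nabla^2(d^2)\preceq2I$. Write points of $\R^n$ as $(x,y)\in\R^2\times\R^{n-2}$, and define
\[
C:=\{\zeta\in\R^n:\ \|\zeta-(x,0)\|\ge d(x)\ \ \forall x\in\R^2\},\qquad \Delta:=\dist(\cdot,C).
\]
The set $C$ is closed and contains $0$. It is star-shaped about $0$, because for $\zeta\in C$ and $t\in(0,1]$,
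\[
\|t\zeta-(x,0)\|=t\|\zeta-(x/t,0)\|\ge t\,d(x/t)\ge d(x).
\]
Hence $\Delta(t\zeta)\le t\Delta(\zeta)$ for all $\zeta\in\R^n$ and $t\in[0,1]$.

We claim that $\Delta(x,0)=d(x)$. The inequality $\ge$ holds by definition. For the converse, put $a:=x-d(x)\nabla d(x)$ and choose $b\in\R^{n-2}$ with $\|b\|^2=d(x)^2(1-\|\nabla d(x)\|^2)$. The function $\xi\mapsto\|a-\xi\|^2+\|b\|^2-d(\xi)^2$ is convex, and both it and its gradient vanish at $x$. So it is nonnegative. Thus $(a,b)$ lies in $C$, at distance $d(x)$ from $(x,0)$.

Now let $\mu:=1/(p\beta'')$ and
\[
h:=\min\{h_1,h_2\},\qquad h_1(x,y):=\mu(d(x)+\|y\|)^p,\qquad h_2:=\Delta+\mu\Delta^p .
\]
Both branches are locally Lipschitz and satisfy \eqref{ray} with $\kappa=1$, so the same is true of $h$. Since $\Delta(x,y)\le d(x)+\|y\|$, we have $\mu\Delta^p\le h\le h_2$. Hence $X^*=C$, and the growth bound holds.

Take the set $\T$ of Theorem~\ref{th:smooth} for the function $\mu d^p$, so close to the circle that $d^{p-1}\le\beta'$ on $\T$. Let $x\in\T$, and consider the proximal problem at $(x,0)$. We have $\varphi_k'\le1$ on $[0,d(x)]$. Thus any $\zeta$ at distance $R$ from $(x,0)$ satisfies
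\[
h_2(\zeta)+\varphi_k(R)\ge(d(x)-R)_++\varphi_k(R)\ge\varphi_k(d(x))\ge\mu d(x)^p .
\]
For the branch $h_1$, replacing $y\ne0$ by $0$ strictly lowers the proximal objective. Its minimizers are therefore the points $(x',0)$, with $x'$ a proximal point of $\mu d^p$ at $x$. Its minimal value is strictly below $\mu d(x)^p$, because $\nabla(d^p)(x)\ne0$. So these are exactly the proximal points of $h$. Every HiPPA sequence started in $\T\times\{0\}$ therefore has cluster set $\mathbb S^1\times\{0\}$.

\ref{sp:c}: In the two listed cases~\ref{sp:a} applies. In all other cases $\mu t^q\le t^p/(p\beta)$ for small $t$, and~\ref{sp:b} applies.
\end{proof}

Thus, under quadratic growth, every order $p>2$ gives convergent iterates, while every $p<2$ can fail. For $p=2$, failure persists under the usual smoothness assumption.

\begin{proposition}[\textbf{Lipschitz gradient and quadratic growth}]\label{prop:c11}
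There is a star-convex $h:\R^3\to[0,\infty)$ with $L$-Lipschitz gradient, $h^*=0$, and $h\ge\dist(\cdot,X^*)^2$, on which each of the following methods has a circle as its cluster set from a suitable starting point: HiPPA with $p=2$ and $\beta''<1/L$, and gradient descent with any constant stepsize.
\end{proposition}
\begin{proof}
Define $F(a,y):=(a^2-y^2)_+^2/a^2$ for $a\ne0$, and $F(0,y):=0$. This function is homogeneous of degree two, and its gradient is locally Lipschitz away from the origin. So $\nabla F$ is Lipschitz. For $a>0$ we have $\partial_aF=2a(1-y^4/a^4)_+\in[0,2a]$.

With $d$ as in the preceding proof, put $h(x,y):=F(d(x),y)$. Since $\nabla d$ and $d\,\nabla^2d$ are bounded, $\nabla h$ is Lipschitz. For $t\in[0,1]$ we have $h(tx,ty)\le F(td(x),ty)=t^2h(x,y)$, so $h$ is star-convex. Moreover, $X^*=\{|y|\ge d(x)\}$ and $h\ge(d(x)-|y|)_+^2\ge\dist(\cdot,X^*)^2$.

The function $h$ is even in $y$, and its proximal subproblems are strongly convex when $\beta''<1/L$. Hence both methods leave the plane $y=0$ invariant. On that plane $h=d^2$, and Theorem~\ref{th:smooth} and Remark~\ref{rem:gd} apply.
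\end{proof}

No such example is $C^2$. For $C^2$ functions, quadratic growth implies a local Polyak--\L ojasiewicz inequality \cite{RB}, and bounded proximal sequences then converge \cite{AB}.

\section{Conclusion}\label{sec:con}
Quasar-convexity restricts the cluster set of HiPPA only through connectedness and constant distance to the centers. Convergence of the iterates follows if the centers span a hyperplane, or if the objective grows fast enough. The critical growth is close to $e^{-1/t}$ in the plane and equals $t^p/(p\beta)$ in higher dimensions. Two refinements remain open. We do not know whether the planar counterexamples can be made smooth at the exact threshold \eqref{test}. For $n\ge3$ our criterion covers all power moduli, but not every modulus that oscillates around the regularizer or approaches it from above.

\appendix
\section{Proof of the lower bound in Theorem~\ref{th:length}~\ref{len:c}}\label{app:a}
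\begin{proof}
By scaling and adding inactive variables, we may take $n=2$ and $D=\beta=1$. Write $\varphi(t)=t^p/p$. Fix $a\in(1,p)$ and $\eta\in(0,1)$. The construction depends on a parameter $c\downarrow0$. All asymptotic notation refers to this limit and is uniform in the indices.

\emph{The sequence.} Start from $r_0:=1$ and $f_0:=c^{4p}$. With $b:=a^2\kappa/(pc)$, define
\[
\rho_k:=(a\kappa f_k/c)^{1/(p-1)},\qquad f_{k+1}:=f_k-a\varphi(\rho_k)=(1-b\rho_k)f_k,\qquad r_{k+1}^2:=r_k^2-2c\rho_k .
\]
The numbers $\rho_k$ decrease, $\rho_k=O(c^4)$, $b\rho_k=o(1)$, and $\rho_{k+1}=(1-o(1))\rho_k$. Stop at the first index $K$ with $r_K\le\eta$. This index exists: otherwise $\sum\rho_k<\infty$, so $f_k$, and with it $\rho_k$, would be bounded away from zero. We have
\[
\frac{1-\eta^2}{2c}\le\sum_{k<K}\rho_k\le\frac1{2c},\qquad \log\frac1{f_K}\le(1+o(1))\frac{a^2\kappa}{2pc^2}.
\]
Since $K\le1/(2c\rho_K)$, it follows that
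\begin{equation}\label{count}
\log K\le(1+o(1))\frac{a^2\kappa}{2p(p-1)c^2}.
\end{equation}
As $r_k-r_{k+1}=O(c\rho_k)$, there are points $x^k=r_k\ee(\alpha_k)$, $0\le k\le K$, with $\|x^{k+1}-x^k\|=\rho_k$ and $\alpha_{k+1}-\alpha_k=(1+o(1))\rho_k/r_k$.

\emph{The function.} The weights $W_k:=f_k/r_k^\kappa$ decrease, because $f_{k+1}/f_k=1-b\rho_k$ while $r_{k+1}/r_k=1-O(c\rho_k)$. Put
\[
W(x):=\min\big(\{1\}\cup\{W_j:\ j\le K,\ x\in[0,x^j]\}\big),\qquad h(x):=\|x\|^\kappa W(x).
\]
Then $h$ is lsc, satisfies \eqref{ray}, and has $h(x^k)=f_k$.

\emph{The proximal step.} Let $k<K$, $y\in\Prox_h^p(x^k)$ and $R:=\|y-x^k\|$. We show that $y=x^{k+1}$. Comparison with $x^{k+1}$ gives
\begin{equation}\label{target}
h(y)+\varphi(R)\le f_{k+1}+\varphi(\rho_k)=f_k-(a-1)\varphi(\rho_k).
\end{equation}
In particular, $R=O(c^4)$. Also $\|y\|\le r_k$ by Fact~\ref{fact}. If $W(y)\ge W_k$, then $h(y)\ge f_k\|y\|/r_k\ge f_k-f_kR/\eta$. Young's inequality then gives
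\[
h(y)+\varphi(R)\ge f_k-(f_k/\eta)^{p/(p-1)}=f_k-o(1)\varphi(\rho_k),
\]
contrary to \eqref{target}. Hence $y=tx^j$ and $h(y)=t^\kappa f_j$ for some $j>k$ and $t\le1$. Moreover, $t=1-o(1)$ and $r_k-r_j\le R$.

Put $S:=\sum_{l=k}^{j-1}\rho_l=(r_k^2-r_j^2)/(2c)=O(c^3)$ and $T:=\|x^k-x^j\|$. Since $\alpha_j-\alpha_k=(1+o(1))S/r_k=o(1)$, we have $(1-o(1))S\le T\le S$. Therefore
\[
\langle x^k-x^j,x^j\rangle=cS-T^2/2\ge(1-o(1))cT .
\]
By convexity of $\varphi(\|\cdot\|)$ and the identity $c\rho_k^{p-1}=a\kappa f_k$,
\[
\varphi(R)\ge\varphi(T)+(1-t)T^{p-2}\langle x^k-x^j,x^j\rangle\ge\varphi(T)+(1-o(1))(1-t)a\kappa f_k .
\]
On the other hand, $h(y)\ge f_j-(1+o(1))(1-t)\kappa f_k$. Since $a>1$, the point $x^j$ is strictly better than $y$ unless $t=1$. So $y=x^j$.

If $j\ge k+2$, then $S\le3(S-\rho_k)$, and so $T-\rho_k\ge(1-o(1))(S-\rho_k)$. Since $a<p$,
\[
\varphi(T)-\varphi(\rho_k)\ge\rho_k^{p-1}(T-\rho_k)>\frac ap\rho_k^{p-1}(S-\rho_k)\ge f_{k+1}-f_j,
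\]
again contrary to \eqref{target}. Thus $y=x^{k+1}$.

\emph{Choice of $c$.} For large $N$, define $c$ by $\log N=a^3\kappa/(2p(p-1)c^2)$. Then $K\le N$ by \eqref{count}, and
\[
\Lambda_N\ge\frac{1-\eta^2}{2c}=\frac{1-\eta^2}{a^{3/2}}\sqrt{\frac{p(p-1)}{2\kappa}\log N}.
\]
Let $N\to\infty$, and then $a\downarrow1$ and $\eta\downarrow0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ramp}}\label{app:b}
\begin{proof}
Put $c_i:=2\sqrt{\delta_i/u_i}$, so that $\Theta$ has slope $-1/c_i$ on the $i$th ramp. Put $\varepsilon_i:=(2p\beta''e^{-u_i})^{1/p}$. By \eqref{scales}, $c_i^2\ge4u_i^{-3}$ and $u_i\ge\delta_1^{-1/2}$. For small $\delta_1$ we therefore have
\[
e^{4\delta_1}\le2,\qquad 2\varepsilon_i\le c_i^2\le\delta_i\le1\qquad\forall i .
\]

\emph{The function.} Define $E:(0,4\delta_1]\to(0,1)$ by
\[
E(\sigma):=\begin{cases}e^{-u_i},&3\delta_i\le\sigma\le4\delta_i,\\ e^{-u_i(4-\sigma/\delta_i)},&2\delta_i\le\sigma\le3\delta_i,\\ e^{-2u_i},&4\delta_{i+1}<\sigma\le2\delta_i .\end{cases}
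\]
It is nondecreasing and left-continuous. Set $W:=0$ on the closed unit disk and
\[
W(x):=\min\big(\{1\}\cup\{E(\sigma):x\in[0,\Gamma(\sigma)]\}\big)\qquad\text{for }\|x\|>1 .
\]
The admissible $\sigma$ form a compact set, so the minimum is attained. For $t\in(0,1)$, the set $\{W\le t\}$ is the union of the disk and the segments $[0,\Gamma(\sigma)]$ with $\sigma$ in some interval $(0,\sigma_t]$. This set is closed and star-shaped. Hence $h(x):=\|x\|W(x)$ is lsc and star-convex. For $0<\log\|x\|\le4\delta_1$ we have
\begin{equation}\label{floor}
W(x)\ge E(\log\|x\|),\qquad\text{with equality on the curve }\Gamma .
\end{equation}
Further out, $W=1$. This proves~\ref{ramp:a} and shows that $X^*$ is the disk.

\emph{The proximal step.} Let $x=\Gamma(\tau)$ with $4\delta_{i+1}<\tau\le4\delta_i$. Let $y$ be a proximal point at $x$ for the regularizer $\varphi=\varphi_k$, and put $s:=\log\|y\|$. By Fact~\ref{fact}, $s\le\tau$. We show that $s>0$ and $y=\Gamma(s)$. Let $y':=\|y\|x/\|x\|$. It is the unique point of norm $\|y\|$ nearest to $x$, so
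\begin{equation}\label{rotate}
W(y)<W(y')\qquad\text{or}\qquad y=y' .
\end{equation}

\emph{Case 1: $\tau\le2\delta_i$.} The function $\Theta$ is constant on $[3\delta_{i+1},\tau]$. So $z:=\Gamma(4\delta_{i+1})$ lies on $[0,x]$, and $\|x-y\|-\|x-z\|\ge\|z\|-\|y\|$. Lemma~\ref{lem:over} gives $\|z\|-\|y\|\le\varepsilon_{i+1}\le\delta_{i+1}/2$. Hence $s\ge3\delta_{i+1}$ and $y'=\Gamma(s)$. By \eqref{floor} and \eqref{rotate}, $y=\Gamma(s)$. The angle does not change in this step.

\emph{Case 2: $\tau>2\delta_i$.} By \eqref{descent}, $\|x-y\|\le\varepsilon_i$. Hence $\tau-s\le\varepsilon_i$ and $s>\delta_i$. Since $y'\in[0,x]$, we have $W(y')\le E(\tau)$. In either alternative of \eqref{rotate}, there is therefore a least $\sigma$ with $y\in[0,\Gamma(\sigma)]$, and it satisfies $s\le\sigma\le\tau$ and $W(y)=E(\sigma)$.

Suppose $s<\sigma$. By minimality, $\Theta$ is not constant immediately to the left of $\sigma$, so $\sigma\in(2\delta_i,3\delta_i]$. The angle $\psi:=\Theta(\sigma)-\Theta(\tau)$ satisfies
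\begin{equation}\label{psi}
0\le c_i\psi\le\tau-s\le\varepsilon_i\le c_i^2/2 .
\end{equation}
For $(s',\sigma')$ near $(s,\sigma)$ with $\sigma'\le\sigma$, the point $e^{s'}\ee(\Theta(\sigma'))$ lies on $[0,\Gamma(\sigma')]$. The proximal objective at this point is thus at most
\[
\Phi(s',\sigma'):=e^{s'}E(\sigma')+\varphi\big(\|x-e^{s'}\ee(\Theta(\sigma'))\|\big),
\]
with equality at $(s,\sigma)$. So $(s,\sigma)$ minimizes $\Phi$ over these pairs. There the derivative in $s'$ vanishes, and the left derivative in $\sigma'$ is nonpositive. Put $R:=\|x-y\|>0$ and $M:=\varphi'(R)\|x\|\|y\|/R>0$. Since $u_i/\delta_i=4/c_i^2$, the two conditions read
\[
h(y)=M(\cos\psi-e^{s-\tau}),\qquad 4h(y)\le c_iM\sin\psi .
\]
As $h(y)>0$, we get $\psi>0$ and $\cos\psi-e^{s-\tau}\le c_i\psi/4$. But \eqref{psi} gives
\[
\cos\psi-e^{s-\tau}\ge1-\psi^2/2-e^{-c_i\psi}\ge c_i\psi-\psi^2\ge c_i\psi/2,
\]
a contradiction. Hence $s=\sigma$ and $y=\Gamma(s)$. The angle increases by at most $\varepsilon_i/c_i\le c_i/2$ in this step.

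By induction, $x^k=\Gamma(\sigma_k)$ with $\sigma_k$ positive and nonincreasing. The cluster points lie in the disk, so $\sigma_k\to0$. Since $c_i\le1$ and $c_i\to0$, assertion~\ref{ramp:b} follows.
\end{proof}

\end{document}
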